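# Limits of the Double Nyström Method: A Tight Trade-off among Landmarks, Directions and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

The double Nyström method of Lim et al. (2015) selects $s$ data points as landmarks, compresses them to $\ell$ directions using only their own kernel matrix, and extracts a rank-$k$ approximation from these directions. We determine how accurate a scheme of this form can be. We allow any measurable compression rule, let the landmarks and their subsample be chosen with full knowledge of the data, and give the rule $b$ further bits of advice. For kernels with unit diagonal and all $k\le\ell\le s$, the optimal worst-case excess trace-norm error, divided by the trace, is

$$\Theta\Big(\frac{k}{\sqrt{sD}}\Big),\qquad D=\min\Big\{s,\ \ell+\frac{s+b}{k}\Big\}.$$

The lower bound holds for the Gaussian kernel, and the upper bound is an existence result. In particular, when $s\le k\ell$, no choice of landmarks makes the double Nyström method more accurate in the worst case than the one-shot Nyström method with $O(\sqrt{\ell s})$ uniformly sampled columns.

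## 1. Introduction

Kernel methods on $n$ data points work with an $n\times n$ positive semi-definite (PSD) matrix $K$. For large $n$, this matrix is often replaced by a rank-$k$ approximation built from $s$ of the points, called landmarks. The standard Nyström method (Williams & Seeger, 2001) uses the $k$ leading principal directions of the landmarks. The one-shot method (Fowlkes et al., 2004) finds the best $k$ directions in their span, in time $O(s^2n)$.

The double Nyström method (Lim et al., 2015) lies between the two. Its first stage, CAPS, reduces the landmarks to $\ell$ approximate principal directions with the help of a subsample of size $m$. Its second stage runs the one-shot method on these directions. The total time is $O(\ell sn+m^2s)$. Lim et al. report accuracy comparable to that of the one-shot method, and they propose approximate leverage scores for choosing the landmarks. Their error bound depends on an eigengap and gives no rate in $\ell$ and $s$.

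One can try to improve the method by choosing better landmarks or by compressing them better. Earlier results on the limits of such improvements are of two types.

**Chosen Columns.** The span of $s$ columns sampled by squared length has expected normalized excess error at most $k/s$ (Frieze et al., 1998; Deshpande et al., 2006). Conversely, relative error $\varepsilon$ requires $\Omega(k/\varepsilon)$ columns, however they are chosen (Deshpande & Vempala, 2006; Boutsidis et al., 2014). These lower bounds concern the whole span, so they do not measure what is lost by compressing it.

**Random Samples.** PCA on $s$ independent unit vectors has excess error $O(\sqrt{k/s})$ (see Reiß & Wahl, 2020), and minimax lower bounds are known in spiked models (Cai et al., 2013; Vu & Lei, 2013). Haas et al. (2026) show, through gap-dependent angle bounds, that a larger sample eigenspace can contain much better directions than the leading ones. The statistical lower bounds do not apply to landmarks selected after inspecting the data, because the selection itself can carry information about the answer.

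### 1.1. Our Contributions

We optimize over the selection and the compression together, and find the resulting error up to absolute constants.

#### 1.1.1. A Lower Bound for Every Spanning Set

In Section 3, for any given compression rule, we construct a Gaussian kernel matrix on which all choices of landmarks, subsample and advice fail simultaneously (Thm 1). For the double Nyström method, the bound exceeds the order $k/s$ by a factor of order $\sqrt{\min\{k,s/\ell\}}$.

#### 1.1.2. A Matching Scheme

In Section 4, we match this bound for all kernels with unit diagonal (Thm 2). The scheme sends a coarsely quantized correction of rank $O(k)$ to the covariance of the landmarks. We make no claim about its running time.

#### 1.1.3. The Trade-off

In Section 5, we combine the two results (Thm 3). Up to constants, one retained direction is worth $k$ bits, and the freedom to select the landmarks and their subsample contributes $s$ bits to the formula.

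## 2. Preliminaries

We consider kernels with $\kappa(x,x)=1$, such as the Gaussian kernel $\exp(-\|x-y\|^2/2\sigma^2)$. The feature vectors $\phi_1,\dots,\phi_n$ are then unit vectors. They form the columns of $\Phi$, and we put $K=\Phi^\top\Phi$ and $\Sigma=\Phi\Phi^\top/n$, so that $\operatorname{tr}\Sigma=1$.

We write $\lambda_i(\cdot)$ for eigenvalues in decreasing order and $\operatorname{tr}_k$ for the sum of the first $k$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $A+\theta$ means $A+\theta I$. The letters $c,C$ denote positive absolute constants. Throughout, $1\le k\le\ell\le s$ and $b\ge0$ are integers, and

$$D=\min\{s,\ \ell+(s+b)/k\}.$$

### 2.1. The Error of the One-Shot Step

Let $\mathcal W$ be a subspace of the feature space, with orthogonal projector $P$. The one-shot method on $\mathcal W$ returns the best rank-$k$ approximation $\tilde K_k$ of $\Phi^\top P\Phi$. Let $K_k$ be the best rank-$k$ approximation of $K$. Since $\tilde K_k\preceq K$, the normalized excess error is

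$$\operatorname{err}(\mathcal W):=\frac{\|K-\tilde K_k\|_*-\|K-K_k\|_*}{\operatorname{tr}K}=\operatorname{tr}_k\Sigma-\operatorname{tr}_k(P\Sigma P).$$

In the notation of Lim et al. (2015), this equals $\epsilon_1(\tilde U_k)/n$ and also $\mathrm{NRE}(\tilde U_k)^2-\mathrm{NRE}(U_k)^2$. It does not increase when $\mathcal W$ grows.

### 2.2. Two-Stage Schemes

A *spanning set* $S$ is a multiset of at most $s$ indices, listed in nondecreasing order. Let $\Phi_S$ consist of the corresponding columns, and let $K_S=\Phi_S^\top\Phi_S$.

**Definition 1.** *An $(\ell,s,b)$-scheme is a Borel measurable rule. It receives $K_S$, a marked subset $M\subseteq\{1,\dots,|S|\}$ and a string $a\in\{0,1\}^b$, and it returns a matrix $B\in\mathbb R^{|S|\times\ell}$. Its error on a data set is*

$$\min_{S,M,a}\ \operatorname{err}\big(\operatorname{col}(\Phi_SB)\big).$$

The minimum represents a selector that knows all the data and has unlimited time. With any fixed convention for ties, the double Nyström method is an $(\ell,s,0)$-scheme in which $M$ is the subsample. A lower bound for Def 1 therefore covers uniform, leverage score and adaptive sampling at once.

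The advice can hold finite-precision weights, or the further layers of subsamples in the nested method of Lim et al. (2018). For $\ell=k$, Def 1 is a form of approximate sample compression (Littlestone & Warmuth, 1986; David et al., 2016).

## 3. The Lower Bound: Hiding a Subspace from Every Spanning Set

We begin with the limitation that comes from the span alone. The next lemma adapts the block examples of Deshpande & Vempala (2006) and Boutsidis et al. (2014) to our normalization.

**Lemma 1.** *There is a Gaussian kernel matrix such that $\operatorname{err}(\operatorname{col}\Phi_S)\ge k/(6s)$ for every spanning set $S$.*

To measure the cost of compression, we plant a weak $k$-dimensional spike in $\mathbb R^d$. A statistical lower bound needs only a constant probability of failure. To defeat a selector, we need the probability of success to be exponentially small in $kd$.

**Lemma 2.** *Let $16\ell\le d\le500s$ and $\delta=\sqrt{d/(1000s)}$. Let $U\in\mathbb R^{d\times k}$ be uniformly random with orthonormal columns. Given $U$, draw $x_1,\dots,x_s$ independently from $N(0,I+\delta UU^\top)$ and normalize them to unit length. If $Q$ is an orthogonal projector of rank at most $\ell$ that depends measurably on $x_1,\dots,x_s$, then*

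$$\Pr\big[\|QU\|_F^2>k/4\big]\le e^{-kd/2000}.$$

Although $s$ points almost never reveal the spike, $Cs$ points display it clearly. A data set of that size offers the selector only $2^{O(s)+b}$ choices. The union bound of Littlestone & Warmuth (1986) rules out all of them once $kd\ge C(s+b)$. To pass to the Gaussian kernel, we use the fact that in high dimension its odd part is nearly linear, as in El Karoui (2010).

**Theorem 1.** *For every $(\ell,s,b)$-scheme and every bandwidth $\sigma$, there is a finite Euclidean data set on which, with the Gaussian kernel, the scheme has error at least $c\,k/\sqrt{sD}$.*

**Remark 1.** The data set is drawn from a distribution that does not depend on the scheme, and it is hard with probability at least $7/10$. By averaging, Thm 1 holds in expectation for randomized rules, even if the selector sees the random seed. Since $\|K-K_k\|_*\le\operatorname{tr}K$, it also bounds the relative excess error from below.

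## 4. A Matching Scheme

In this section we work in the span of the data, padded with $s$ zero coordinates. When the landmarks have too small a rank, we complete their leading eigenspaces with these coordinates, which contribute nothing. We identify a subspace with its orthogonal projector.

### 4.1. Error Analysis based on Spectral Approximation

We use a notion that is familiar from ridge leverage score sampling (Cohen et al., 2017).

**Definition 2.** *For $\gamma,\theta>0$, a symmetric matrix $A$ is a $(\gamma,\theta)$-approximation of a PSD matrix $H$ if $\pm(A-H)\preceq\gamma(H+\theta)$.*

Good landmarks exist by a theorem of Kyng et al. (2020), which builds on Marcus et al. (2015).

**Lemma 3.** *Let $0<\theta\le8$ and suppose $\gamma:=24/\sqrt{s\theta}\le1/4$. There is a spanning set with $s/4\le|S|\le s$ such that $A=\frac2s\Phi_S\Phi_S^\top$ is a $(\gamma,\theta)$-approximation of $\Sigma$. In particular, $\operatorname{tr}A\le2$.*

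We also need two perturbation estimates. The first is in the spirit of projection-cost preservation (Cohen et al., 2017), and the second is of the type of Davis & Kahan (1970).

**Lemma 4.** *Let $G$ be a $(\gamma,\theta)$-approximation of a PSD matrix $H$, with $\gamma\le1/4$. Every leading $k$-dimensional eigenspace $V$ of $G$ satisfies*

$$\operatorname{tr}_kH-\operatorname{tr}(VH)\le8k\gamma\,(\lambda_{k+1}(H)+\theta).$$

**Lemma 5.** *Let $A$ be a $(\gamma,\theta)$-approximation of $\Sigma$, with $\gamma\le1/4$ and $\lambda_k(\Sigma)\ge\theta/2$. If a projector $P$ commutes with $A$ and $\|A(I-P)\|\le\theta/4$, then $\operatorname{err}(P)\le24k\gamma^2\theta$.*

Lem 4 is useful when $\lambda_k(\Sigma)$ is small, and Lem 5 when it is large. Together they give a bound for CAPS that needs no eigengap.

**Proposition 1.** *Every data set has a spanning set whose $\ell$ leading principal directions, computed exactly, give error at most $Ck/\sqrt{\ell s}$.*

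### 4.2. CAPS with a Low-Rank Correction

We next replace $L$ retained directions by $O(kL)$ bits. Quantizing the desired subspace directly would cost an extra logarithmic factor. Instead, we modify $A$ by a small matrix of rank $2k$ that makes the desired subspace its leading eigenspace, and we quantize that modification.

**Lemma 6.** *Let $A\in\mathbb R^{d\times d}$ be PSD, with $d>k$. Let $\theta>0$ and $0<\eta\le\gamma\le1/4$. There is a list of at most $(48\gamma/\eta)^{4kd}$ subspaces of dimension $k$, depending only on $A,k,\theta,\gamma,\eta$, with the following property. If $A$ is a $(\gamma,\theta)$-approximation of a PSD matrix $\Gamma$ with $\lambda_{k+1}(\Gamma)\le\theta$, then some $V$ in the list satisfies*

$$\operatorname{tr}_k\Gamma-\operatorname{tr}(V\Gamma)\le24k\eta\theta.$$

Alg 1 applies this lemma at the scale of $\lambda_k(\Sigma)$. At a larger scale the correction needs more precision, but it lives in fewer dimensions. The second effect dominates, so no logarithm appears.

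> **Algorithm 1** CAPS with a Low-Rank Correction
>
> **Parameter:** an integer $L$ with $1\le L\le10^{-4}s$.
>
> **Selector**
> 1. Let $j\ge0$ be the least integer with $\theta:=2^j/L\ge\lambda_k(\Sigma)$. Choose $S$ by Lem 3.
> 2. Send $j$ and, if step 5 uses a list, the index of its best member.
>
> **Rule**
>
> 3. Form $A=\frac2s\Phi_S\Phi_S^\top$ and $\gamma=24/\sqrt{s\theta}$. If $j=0$, return the leading $k$-dimensional eigenspace of $A$.
> 4. Let $P$ be the span of the eigenvectors of $A$ with eigenvalue above $\theta/4$. If $\dim P\le k$, return $P$.
> 5. Build the list of Lem 6 for the restriction of $A$ to $P$, with $\eta=2^{-j/2}\gamma$. Return the indicated member.

**Theorem 2.** *Alg 1 sends at most $105kL$ bits and has error at most $720k/\sqrt{sL}$. Consequently, there is an $(\ell,s,b)$-scheme with error at most $Ck/\sqrt{sD}$ on every kernel matrix with unit diagonal.*

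## 5. The Trade-off

Let $\mathcal E(k,\ell,s,b)$ be the infimum, over $(\ell,s,b)$-schemes, of the worst-case error over kernel matrices of any size with unit diagonal. Thm 1 and Thm 2 give our main result, which Tbl 1 summarizes.

**Theorem 3.** *For all $1\le k\le\ell\le s$ and $b\ge0$,*

$$\mathcal E(k,\ell,s,b)=\Theta\left(\frac ks+\frac{k^{3/2}}{\sqrt{s\,(k\ell+s+b)}}\right).$$

*The same holds for the worst case over Gaussian kernel matrices of data in arbitrary dimension.*

*Table 1.* The optimal worst-case error, up to absolute constants.

| Regime | Error | Limiting resource |
|---|---|---|
| $s+b\le k\ell$ | $k/\sqrt{\ell s}$ | retained directions |
| $k\ell\le s+b\le ks$ | $k^{3/2}/\sqrt{s(s+b)}$ | information from the selector |
| $ks\le s+b$ | $k/s$ | span of the landmarks |

Taking $b=0$ in Thm 1 and using Proposition 1 gives the consequence for the original method.

**Corollary 1.** *There is a Gaussian kernel matrix on which the double Nyström method has error at least*

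$$c\min\{k/\sqrt{\ell s},\ k^{3/2}/s\}$$

*for every spanning set and every subsample. If $s\le k\ell$, then CAPS with an exact SVD and the best spanning set is worst-case optimal among $(\ell,s,0)$-schemes, up to a constant.*

For $s\le k\ell$, the bound of Frieze et al. (1998) shows that the one-shot method reaches this error in expectation with $O(\sqrt{\ell s})$ uniform columns. It takes the same $O(\ell sn)$ time. So in this regime the compression stage gains at most a constant factor in the worst case, whatever the sampling strategy.

Solving Thm 3 for the resources gives two further statements.

**Corollary 2.** *A scheme with the one-shot rate $O(k/s)$ exists if and only if $k\ell+s+b=\Omega(ks)$.*

Thus, when $\ell=o(s)$ and $k\to\infty$, the rule needs advice of the order of one bit per entry of the $s\times k$ coefficient matrix, and that much suffices.

**Corollary 3.** *For $\ell=k$ and $0<\varepsilon\le1$, the least size $s+b$, over $s\ge k$, at which $\mathcal E\le\varepsilon$ is*

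$$\Theta\big(\min\{k/\varepsilon^2,\ k^{3/2}/\varepsilon\}\big).$$

**Remark 2.** The parameters in Figure 1 of Lim et al. (2015) satisfy $s\le2k\ell$, so up to a factor of two they lie in the first row of Tbl 1. Our results concern the worst case and our constants are not optimized, so they do not contradict the gains observed there on real data.

## 6. Conclusion

We determined, up to constants, the best worst-case additive trace-norm error of two-stage Nyström schemes for kernels with unit diagonal. For $s\le k\ell$, neither a better spanning set nor a better compression rule improves on the rate $k/\sqrt{\ell s}$. Beyond that range, every $k$ bits from the selector do the work of one more direction, until the limit $k/s$ is reached. The results require the landmarks to be data points, so they do not cover synthetic landmarks such as $K$-means centroids.

# Supplementary Material

We use three published results.

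**Fact A** (Meckes, 2019, Thm 5.17). If $F$ is 1-Lipschitz on $SO(d)$ for the Frobenius norm, then under Haar measure $\Pr[F\ge\mathbb EF+u]\le e^{-(d-2)u^2/24}$ for $u>0$.

**Fact B** (Vershynin, 2018, Thm 4.7.1). Let $x_1,\dots,x_N$ be independent copies of $x\in\mathbb R^d$, with $N\ge d$. If $\|\langle x,v\rangle\|_{\psi_2}\le R\|\langle x,v\rangle\|_{L^2}$ for all $v$, then

$$\mathbb E\Big\|\frac1N\sum_ix_ix_i^\top-\mathbb Exx^\top\Big\|\le CR^2\sqrt{d/N}\,\|\mathbb Exx^\top\|.$$

**Fact C** (Kyng et al., 2020). Let $\xi_i$ be finitely many independent real random variables with finite supports, and let $z_i$ be vectors. There are values $\epsilon_i$ in the supports such that

$$\Big\|\sum_i(\epsilon_i-\mathbb E\xi_i)z_iz_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(z_iz_i^\top)^2\Big\|^{1/2}.$$

## A. Proofs for Section 3

### A.1. Proof of Lemma 1

Let $\alpha=k/(4s)$. Split $n$ indices into $k$ equal groups, and let $h(i)$ be the group of $i$. With orthonormal vectors $e_1,\dots,e_k,f_1,\dots,f_n$, put

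$$\phi_i=\sqrt\alpha\,e_{h(i)}+\sqrt{1-\alpha}\,f_i,\qquad F=\sum_he_he_h^\top.$$

Then $\operatorname{tr}_k\Sigma\ge\operatorname{tr}(F\Sigma)=\alpha$ and $\|\Sigma-\frac\alpha kF\|\le3/\sqrt n$.

Suppose $S$ has $s_h$ distinct indices in group $h$, and let $P$ project onto its span. Then

$$\|Pe_h\|^2=\frac{\alpha s_h}{1-\alpha+\alpha s_h}\le\alpha s_h,$$

so $\operatorname{tr}(PF)\le k/4$. Hence $\operatorname{err}(P)\ge3\alpha/4-3k/\sqrt n$, which exceeds $k/(6s)$ for large $n$.

This kernel matrix is a limit of Gaussian ones. Place each group at the vertices of a regular simplex whose edges give kernel value $\alpha$, and move the groups apart. The limit is nonsingular, so the error of each of the finitely many spanning sets is continuous there. The strict inequality therefore persists at a large finite separation. ∎

### A.2. Proof of Lemma 2

We may let $Q$ depend on the Gaussian vectors before normalization. Let $\Pr_0$ be the law under which these vectors are standard Gaussian and independent of $U$.

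For fixed $Q$ we have $\mathbb E\|QU\|_F\le\sqrt{k\ell/d}\le\sqrt k/4$. Fact A and $d\ge16$ then give

$$\Pr{}_0\big[\|QU\|_F>\sqrt k/2\big]\le e^{-(d-2)k/384}\le e^{-kd/500}.$$

Let $\Lambda$ be the density of the true joint law with respect to $\Pr_0$. Given $U$, it is a product of $ks$ independent likelihood ratios of $N(0,1+\delta)$ to $N(0,1)$. Each has second moment $(1-\delta^2)^{-1/2}$. Since $\delta^2\le1/2$,

$$\mathbb E_0\Lambda^2=(1-\delta^2)^{-ks/2}\le e^{ks\delta^2}=e^{kd/1000}.$$

By Cauchy–Schwarz, the true probability is at most $(e^{kd/1000}e^{-kd/500})^{1/2}=e^{-kd/2000}$. ∎

### A.3. Proof of Theorem 1

We will fix integers $C_1,C_2\ge500$, choosing $C_1$ first. Put

$$N=C_1s,\qquad d=\lceil C_2(\ell+(s+b)/k)\rceil.$$

If $d>500s$, then $D\ge cs$ and Lem 1 proves the theorem. So assume $d\le500s$. Then $\ell+(s+b)/k\le s$, which gives $k\ge2$ and $d\le(C_2+1)D$. We also have $N\ge d$ and $d\ge C_2(k+s/k)\ge C_2\sqrt s$.

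Draw $U$ and $x_1,\dots,x_N$ as in Lem 2. The data set consists of the $2N$ points $\pm x_i$. Rescaling the data changes the bandwidth, so we may take $\kappa(x,y)=\exp(-t\|x-y\|^2/2)$ with $t=1/100$.

**Step 1: moments of one point.** Condition on $U$. A point has the form

$$x=\frac{(I+\delta UU^\top)^{1/2}\omega}{\sqrt{1+\delta y}},$$

where $\omega$ is uniform on the sphere and $y=\|U^\top\omega\|^2$ has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. By symmetry, $\mathbb Exx^\top=\beta I+gUU^\top$ for scalars $\beta,g$. The displayed form gives $\beta\ge1/(2d)$ and $\beta+g\le2/d$. Moreover,

$$k(\beta+g)=\frac kd+\delta\,\mathbb E\frac{y(1-y)}{1+\delta y}\ge\frac kd+\frac\delta2\cdot\frac{k(d-k)}{d(d+2)}\ge\frac kd+\frac{k\delta}{4d}.$$

Since the trace is one, $\beta\le1/d$, and so

$$g\ge\frac{\delta}{4d}\ge\frac1{127\sqrt{sd}}.\tag{1}$$

For a unit vector $v$ we have $|\langle x,v\rangle|\le|\langle\omega,v'\rangle|$, where $v'=(I+\delta UU^\top)^{1/2}v$ satisfies $\|v'\|^2\le2$. Therefore

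$$\mathbb E\langle x,v\rangle^4\le12/d^2,\qquad\mathbb E\langle x,v\rangle^6\le120/d^3,\tag{2}$$

and Fact B applies with an absolute constant $R$. Put $\Sigma_1=\frac1N\sum_ix_ix_i^\top$ and $\xi=\|\Sigma_1-\beta I-gUU^\top\|$. Then $\mathbb E\xi\le C/\sqrt{dN}$.

**Step 2: the nonlinear part of the kernel.** For unit vectors with inner product $z$,

$$\frac{\kappa}{te^{-t}}=\frac{\cosh tz}{t}+z+\Big(\frac{\sinh tz}{t}-z\Big).$$

Expanding in tensor powers gives a feature map $\sqrt{te^{-t}}\,(\psi_e(x),x,\psi_o(x))$, with $\psi_e$ even and $\psi_o$ odd. The data set is closed under negation, so

$$\bar\Sigma:=\Sigma/(te^{-t})=\Sigma_e\oplus\Sigma_o,$$

where $\Sigma_e$ belongs to $\psi_e$ and $\Sigma_o$ to $(x,\psi_o)$. We regard the columns of $U$ as lying in the summand $\mathbb R^d$.

Let $z_{ij}=\langle x_i,x_j\rangle$. The nonzero eigenvalues of $\Sigma_e$ are those of the matrix $\frac1N[\cosh(tz_{ij})/t]$. Subtracting the rank-one matrix with entries $1/(Nt)$ leaves entries of size at most $tz_{ij}^2/N$. We bound the diagonal in operator norm and the rest in Frobenius norm. By Eqn (2),

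$$\mathbb E\lambda_2(\Sigma_e)\le t/N+\sqrt{12}\,t/d\le1/(20d).$$

Let $\nu$ be the norm of the $\psi_o$ diagonal block of $\Sigma_o$. Since $|\sinh(tz)/t-z|\le t^2|z|^3$, the same argument gives

$$\mathbb E\nu\le\frac1N+d^{-3/2}\le\Big(\frac1{\sqrt{C_1}}+\frac1{C_2}\Big)\frac1{\sqrt{sd}}.$$

By Eqn (1), $\mathbb E(\xi+\nu)\le g/1000$ once $C_1$ and $C_2$ are large. Markov's inequality shows that, with probability at least $8/10$,

$$\lambda_2(\Sigma_e)\le\beta\qquad\text{and}\qquad\xi+\nu\le g/100.\tag{3}$$

**Step 3: every choice misses the spike.** Fix $(S,M,a)$, and let $P$ project onto the output subspace. The image of this subspace in the summand $\mathbb R^d$ has dimension at most $\ell$ and depends on at most $s$ of the $x_i$. If $Q$ projects onto the image, then $\|PU\|_F\le\|QU\|_F$.

The number of triples is at most

$$\binom{2N+s}{s}2^{s+b}\le2^{(2C_1+2)s+b},$$

while $kd\ge C_2(s+b)$. For large $C_2$, Lem 2 and a union bound show that, with probability at least $9/10$,

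$$\|PU\|_F^2\le k/4\quad\text{for all }(S,M,a).\tag{4}$$

**Step 4: the error.** Assume Eqns (3) and (4). For $v=(v_1,v_2)$ in the odd part, the triangle and Cauchy–Schwarz inequalities give

$$v^\top\Sigma_ov\le\Big(\sqrt{v_1^\top\Sigma_1v_1}+\sqrt\nu\,\|v_2\|\Big)^2\le\Big(1+\frac\nu\beta\Big)\big(v_1^\top\Sigma_1v_1+\beta\|v_2\|^2\big).$$

Since $\|\Sigma_1\|\le5\beta$ and $\xi+5\nu\le g/20$, it follows that $\Sigma_o\preceq(\beta+g/20)I+gUU^\top$.

Let $(\mu,w)$ be the leading eigenpair of $\Sigma_e$, so that $\mu\ge1/t>\beta$. Then

$$\bar\Sigma\preceq(\beta+g/20)I+(\mu-\beta)ww^\top+gUU^\top.$$

For every output subspace, this gives

$$\operatorname{tr}_k(P\bar\Sigma P)\le\mu+(k-1)\beta+kg/20+kg/4.$$

On the other hand, $w$ and $k-1$ columns of $U$ show that

$$\operatorname{tr}_k\bar\Sigma\ge\mu+(k-1)(\beta+g-\xi).$$

As $k-1\ge k/2$, the difference is at least $0.19\,kg$. By Eqn (1), every choice of the selector has error at least $0.19\,te^{-t}kg\ge ck/\sqrt{sD}$. ∎

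## B. Proofs for Section 4

### B.1. Proof of Lemma 3

Let $z_i=((\Sigma+\theta)^{-1/2}\phi_i,\,1)$. Then $\|z_i\|^2\le1/\theta+1\le9/\theta$. The PSD matrix $\frac1n\sum_iz_iz_i^\top$ has two diagonal blocks of norm at most one, so its norm is at most two.

Let the $\xi_i$ be independent with law $\mathrm{Binomial}(s,1/(2n))$. Their means equal $s/(2n)$, and their variances are at most $s/(2n)$. Fact C gives nonnegative integers $\epsilon_i$ with

$$\Big\|\sum_i\Big(\epsilon_i-\frac s{2n}\Big)z_iz_i^\top\Big\|\le4\sqrt{9s/\theta}=\frac{\gamma s}2.$$

Let $S$ contain $\epsilon_i$ copies of $i$. The first diagonal block gives the approximation, and the last diagonal entry gives $\big||S|-s/2\big|\le s/8$. ∎

### B.2. Proof of Lemma 4

Let $Q$ be a leading rank-$k$ projector of $H$. Put

$$Q'=I-Q,\qquad T=(H+\theta)^{1/2},\qquad\tau=\lambda_{k+1}(H)+\theta,\qquad\epsilon=\operatorname{tr}(H(Q-V)).$$

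Since $\operatorname{tr}(G(V-Q))\ge0$,

$$\epsilon\le\operatorname{tr}((G-H)(V-Q))\le\gamma\|T(V-Q)T\|_*.$$

Now write

$$V-Q=-Q(I-V)Q-Q(I-V)Q'-Q'(I-V)Q+Q'VQ',$$

and let $x=\|TQ(I-V)\|_F^2$. After multiplication by $T$ on both sides, the four terms have trace norms at most $x$, $\sqrt{kx\tau}$, $\sqrt{kx\tau}$ and $k\tau$. Here we used $\|TQ'\|^2\le\tau$ and $\operatorname{rank}Q=\operatorname{rank}V=k$.

The two middle terms have trace zero, and $\operatorname{tr}(T(V-Q)T)=-\epsilon$. Thus $x\le\epsilon+k\tau$, and

$$\epsilon\le2\gamma(x+k\tau)\le2\gamma\epsilon+4\gamma k\tau.$$

The claim follows from $2\gamma\le1/2$. ∎

### B.3. Proof of Lemma 5

Let $P'=I-P$. Since $\Sigma+\theta\preceq\frac43(A+\theta)$, we have $\|P'(\Sigma+\theta)^{1/2}\|^2\le2\theta$.

Let $(\lambda_i,u_i)$, $i\le k$, be leading orthonormal eigenpairs of $\Sigma$. Then $(A-\lambda_i)P'u_i=P'(A-\Sigma)u_i$ and $\|AP'\|\le\lambda_i/2$. Hence

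$$\frac{\lambda_i}2\|P'u_i\|\le\gamma\sqrt{2\theta(\lambda_i+\theta)}\le\gamma\sqrt{6\theta\lambda_i},$$

so $\lambda_i\|P'u_i\|^2\le24\gamma^2\theta$.

Finally, $P\Sigma P$ dominates $\sum_{i\le k}\lambda_iPu_iu_i^\top P$, which has rank at most $k$. Therefore $\operatorname{err}(P)\le\sum_{i\le k}\lambda_i\|P'u_i\|^2$. ∎

### B.4. Proof of Proposition 1

First suppose $\ell\le s/1200$. Apply Lem 3 with $\theta=8/\ell$, for which $\gamma=\sqrt{72\ell/s}\le1/4$. Let $P$ be the leading $\ell$-dimensional eigenspace of $A$. Then $\|A(I-P)\|\le2/\ell=\theta/4$.

If $\lambda_k(\Sigma)\ge\theta/2$, Lem 5 gives $\operatorname{err}(P)\le6k\gamma\theta$. Otherwise Lem 4 gives $\operatorname{err}(P)\le12k\gamma\theta$, because $P$ contains a leading $k$-dimensional eigenspace of $A$. In both cases the claim follows from $\gamma\theta\le68/\sqrt{\ell s}$.

Now suppose $\ell>s/1200$, and put $\ell'=\lfloor s/1200\rfloor$. If $\ell'\ge k$, apply the first case to $\ell'$, which is at least $\ell/2400$. If $\ell'<k$, then $\operatorname{err}\le1\le1200k/\sqrt{\ell s}$. ∎

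### B.5. Proof of Lemma 6

**The list.** Let $\zeta=\eta/(16\gamma)$. By the volume argument, the operator-norm unit ball of $\mathbb R^{d\times2k}$ contains a $\zeta$-net of size at most $(3/\zeta)^{2kd}$. For each pair $X,Y$ in the net, form

$$\tilde Z=2\gamma(XY^\top+YX^\top),\qquad G=A+(A+\theta)^{1/2}\tilde Z(A+\theta)^{1/2},$$

and list a leading $k$-dimensional eigenspace of $G$. The list has the stated size.

By the SVD, every symmetric $Z$ with $\operatorname{rank}Z\le2k$ and $\|Z\|\le4\gamma$ equals $4\gamma X_0Y_0^\top$ for some $X_0,Y_0$ in the ball. It is therefore within $8\gamma\zeta=\eta/2$ of some $\tilde Z$.

**The correction.** Let $Q$ be a leading rank-$k$ projector of $\Gamma$, and put $Q'=I-Q$ and $E=A-\Gamma$. Define the PSD matrix

$$H=\Gamma+Q'EQ'+2\gamma\theta Q=Q(\Gamma+2\gamma\theta)Q+Q'AQ'.$$

Since $\|Q'EQ'\|\le2\gamma\theta$, we have $\lambda_{k+1}(H)\le2\theta$, and $Q$ is also a leading rank-$k$ projector of $H-\Gamma$. So for every rank-$k$ projector $V$,

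$$\operatorname{tr}_k\Gamma-\operatorname{tr}(V\Gamma)\le\operatorname{tr}(H(Q-V))\le\operatorname{tr}_kH-\operatorname{tr}(VH).\tag{5}$$

Because $Q$ commutes with $\Gamma$,

$$-\gamma(\Gamma+\theta)\preceq H-\Gamma\preceq2\gamma(\Gamma+\theta).$$

With $\gamma\le1/4$, this implies

$$\pm(H-A)\preceq3\gamma(\Gamma+\theta)\preceq4\gamma(A+\theta),\qquad A+\theta\preceq2(H+\theta).$$

Also, $H-A=Q(2\gamma\theta-E)-Q'EQ$ has rank at most $2k$. Hence the matrix

$$Z=(A+\theta)^{-1/2}(H-A)(A+\theta)^{-1/2}$$

is within $\eta/2$ of some $\tilde Z$. The corresponding $G$ satisfies $\pm(G-H)\preceq\frac\eta2(A+\theta)\preceq\eta(H+\theta)$. For its listed eigenspace $V$, Lem 4 bounds the right side of Eqn (5) by $8k\eta\cdot3\theta$. ∎

### B.6. Proof of Theorem 2

The rule needs only $K_S$ and the message. Indeed, a factorization $K_S=X^\top X$ with $X$ of full row rank gives isometric coordinates on the span of the landmarks, in which $A=\frac2sXX^\top$. Any subspace in these coordinates determines a coefficient matrix $B$. Fixed nets and a fixed convention for eigenvectors make the rule measurable.

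Since $1/L\le\theta\le2$ and $L\le10^{-4}s$, we have $\gamma\le0.24$. So Lem 3 applies.

**Error.** If $j=0$, then $\lambda_{k+1}(\Sigma)\le\theta=1/L$, and Lem 4 gives error at most $16k\gamma\theta=384k/\sqrt{sL}$.

If $j\ge1$, then $\theta/2<\lambda_k(\Sigma)\le\theta$, and Lem 5 gives $\operatorname{err}(P)\le24k\gamma^2\theta$. When $\dim P>k$, let $\Gamma$ be the compression of $\Sigma$ to $P$. The restriction of $A$ is a $(\gamma,\theta)$-approximation of $\Gamma$, and $\lambda_{k+1}(\Gamma)\le\theta$. By Lem 6, step 5 adds at most $24k\eta\theta$ to the error. The total is at most

$$24k\gamma^2\theta+24k\eta\theta=\frac{24\cdot576\,k}s+\frac{576\,k}{\sqrt{sL}}\le\frac{720\,k}{\sqrt{sL}}.$$

**Bits.** The integer $j\le\lceil\log_2L\rceil$ takes at most $L$ bits. Since $\operatorname{tr}A\le2$, we have $\dim P\le8/\theta=8L2^{-j}$. For $j\ge1$, the binary logarithm of the list size is therefore at most

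$$32kL\,2^{-j}(6+j/2)\le104kL.$$

**The scheme.** Put $L=\lfloor10^{-4}\min\{s,(s+b)/k\}\rfloor$, so that $D\le C\max\{\ell,L\}$. If $L\le\ell$, use Proposition 1. Otherwise use Alg 1. It returns at most $k\le\ell$ directions, and its message fits in the marks and the advice because

$$105kL\le s/4+b\le|S|+b.$$

In both cases the error is at most $Ck/\sqrt{sD}$. ∎
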